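# The Adversarial Consistency of Surrogate Risks without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Frank and Niles-Weed that identifies the surrogate losses which are consistent for robust binary classification. The existing proofs pass through a minimax theorem over $\infty$-Wasserstein balls. We give a short, self-contained proof that uses neither duality nor optimal transport. It combines a score function with a nearly optimal classifier by an explicit monotone formula and compares the resulting risks. The same computation gives a linear excess risk bound, with the best possible constant, for every adversarially consistent loss.

## 1 Introduction

Small perturbations of an input can change the prediction of an otherwise accurate classifier [13]. Adversarial training guards against such attacks by minimizing the worst value of a surrogate loss $\phi$ over an $\epsilon$-ball around each data point. The loss is *adversarially consistent* if, for every distribution, minimizing this surrogate risk also minimizes the probability of error under attack.

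Without an adversary, consistency can be checked one point at a time [2]. With an adversary, the supremum ties together the values of a function at different points. Frank and Niles-Weed [6] overcame this difficulty by passing to a dual problem, whose solutions are optimal attacks, and obtained a characterization of the adversarially consistent losses. Their argument rests on a minimax theorem proved in a separate paper [7].

This paper proves their characterization directly.

**Our Contributions:**

- Sections 3 and 4 give an elementary proof of the main theorem of [6], under the same hypotheses:

  **Informal Theorem.** *A continuous, non-increasing loss $\phi$ that vanishes at $+\infty$ is adversarially consistent exactly when $\phi(\alpha)+\phi(-\alpha)<2\phi(0)$ for some $\alpha$.*

  Sufficiency takes two lemmas of a few lines each and one computation.

- Section 5 observes that the inequality produced by this computation is the optimal distribution-independent linear bound between the two excess risks. Its constant is half of the one in [5].

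The proof splits $\phi$ into a part that is constant on the negative half-line and a part that is odd. The first part is compared with the $0$-$1$ loss pointwise, and the second is controlled by thresholding. No optimizer of any risk needs to exist, and no result on non-adversarial consistency is used.

## 2 Related Works

The consistency of surrogates in standard classification is treated in [2, 12, 15], and its adversarial counterpart in [1, 10]. Meunier et al. [10] show that a loss fails in the adversarial setting when $0$ minimizes $\phi(\alpha)+\phi(-\alpha)$. Proposition 1 below is their counterexample, in essentially the form given in [6], and we claim no novelty for it.

The converse is due to Frank and Niles-Weed [6]. Their proof takes dual maximizers from [7], derives approximate complementary slackness conditions for both risks, and transfers these conditions from one risk to the other using couplings and standard consistency. Frank [5] later proved a linear excess risk bound that also implies the converse. That paper is the closest to our quantitative result, and it too builds on the minimax theorem. Distribution-dependent guarantees for other losses appear in [4, 5] and are not addressed here.

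Several of our ingredients have precedents. Expressing a supremum-based loss through the worst-case margin is standard [1, 14]. Lemma 2 is a form of the exact convex relaxation of Bungert, García Trillos and Murray [3]; see also the layer cake argument in [8] and the results on odd losses in [10]. The use of maxima and minima in Section 4 is in the spirit of the submodularity arguments of [3]. Separating an odd function from a margin loss is familiar from [11], though our splitting is different. Truncation is used for another purpose in Appendix B of [6]. We prove each of these facts in the form needed. The new step is the comparison in Proposition 2.

## 3 Problem Setup

Section 3.1 defines the risks and recalls the counterexample to consistency. Section 3.2 proves two facts about worst-case margins.

### 3.1 Surrogate Risks

Fix a norm on $\mathbb R^d$ and a radius $\epsilon>0$. The data follow a Borel probability distribution $\mathcal D$ on $\mathbb R^d\times\{-1,+1\}$. Write $\mathbb P_1(A)=\mathcal D(A\times\{+1\})$ and $\mathbb P_0(A)=\mathcal D(A\times\{-1\})$. Throughout, we make the same assumption as [6].

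**Assumption 1.** *The loss $\phi:\mathbb R\to[0,\infty)$ is a continuous, non-increasing function that tends to $0$ at $+\infty$.*

Let $S_\epsilon(v)(\mathbf x)=\sup_{\|\mathbf x'-\mathbf x\|\le\epsilon}v(\mathbf x')$. The *adversarial classification risk* and the *adversarial surrogate risk* of a Borel function $f:\mathbb R^d\to\mathbb R$ are

$$R^\epsilon(f)=\int S_\epsilon(\mathbf 1_{f\le0})\,d\mathbb P_1+\int S_\epsilon(\mathbf 1_{f>0})\,d\mathbb P_0,$$

$$R^\epsilon_\phi(f)=\int S_\epsilon(\phi(f))\,d\mathbb P_1+\int S_\epsilon(\phi(-f))\,d\mathbb P_0 .$$

As usual, integrals are taken with respect to completed measures. (For Borel $v$, the set $\{S_\epsilon(v)>c\}$ is a projection of a Borel set, and such projections are measurable for the completion of every finite Borel measure [9, Theorem 21.10]. This fact serves only to make the integrals meaningful.)

Denote the infima of the two risks over Borel functions by $R^\epsilon_*$ and $R^\epsilon_{\phi,*}$. Both are finite, as the function $f\equiv0$ shows.

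**Definition 1.** *We call $\phi$ adversarially consistent when, for all $\mathcal D$ and all sequences of Borel functions $f_n$, the convergence $R^\epsilon_\phi(f_n)\to R^\epsilon_{\phi,*}$ implies $R^\epsilon(f_n)\to R^\epsilon_*$.*

The characterization involves the quantities

$$C_\phi^*(1/2)=\inf_{\alpha\in\mathbb R}\frac{\phi(\alpha)+\phi(-\alpha)}2,\qquad \kappa=2\big(\phi(0)-C_\phi^*(1/2)\big).$$

Taking $\alpha=0$ shows that $\kappa\ge0$. The example of [6, 10] shows that consistency requires $\kappa>0$.

**Proposition 1.** *There are a distribution and Borel functions $f_n$ for which*

$$R^\epsilon(f_n)-R^\epsilon_*=\frac12\quad\text{for all }n,\qquad R^\epsilon_\phi(f_n)-R^\epsilon_{\phi,*}\to\frac\kappa2 .$$

*Proof.* Take $\mathbb P_0=\mathbb P_1=\frac12\delta_{\mathbf 0}$. Replacing a function $f$ by the constant $f(\mathbf 0)$ increases neither risk, so $R^\epsilon_*=1/2$ and $R^\epsilon_{\phi,*}=C^*_\phi(1/2)$. Let $f_n$ equal $1/n$ at $\mathbf 0$ and $-1/n$ elsewhere. Both values occur within distance $\epsilon$ of $\mathbf 0$. Hence $R^\epsilon(f_n)=1$ and $R^\epsilon_\phi(f_n)=\phi(-1/n)\to\phi(0)$. $\square$

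### 3.2 Margins for Adversarial Risks

The *margin* of a bounded Borel function $f$ is

$$m_f(\mathbf x,y)=\inf_{\|\mathbf x'-\mathbf x\|\le\epsilon}\,y f(\mathbf x').$$

Because $\phi$ is continuous and non-increasing, the worst loss over the ball is $\phi(m_f)$. Moreover, a point that can be perturbed into an error has $m_f\le0$. Thus

$$R^\epsilon_\phi(f)=\int\phi(m_f)\,d\mathcal D,\qquad R^\epsilon(f)\le\mathcal D(m_f\le0).\tag{1}$$

By a *classifier* we mean a Borel function $g:\mathbb R^d\to\{-1,+1\}$. Its margin takes only the values $\pm1$, and

$$R^\epsilon(g)=\mathcal D(m_g\le0),\qquad \int m_g\,d\mathcal D=1-2R^\epsilon(g).\tag{2}$$

Since $R^\epsilon(f)$ depends only on the set $\{f>0\}$, the infimum of $R^\epsilon$ over classifiers is $R^\epsilon_*$.

The first lemma combines a function with a classifier while keeping control of the margin.

**Lemma 1.** *Let $f$ be Borel with $|f|\le N$, let $g$ be a classifier, and let $p:[-N,N]\to[0,\infty)$ be non-decreasing. Then the bounded Borel function $u=g\cdot p(gf)$ satisfies $m_u\ge m_g\cdot p(m_gm_f)$.*

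*Proof.* Define $H(t,s)=s\,p(st)$ on $[-N,N]\times\{-1,+1\}$. Both $H(t,1)=p(t)$ and $H(t,-1)=-p(-t)$ are non-decreasing in $t$, and $H(t,-1)\le0\le H(t,1)$. So $H$ is non-decreasing in each variable. As $y^2=1$, whenever $\|\mathbf x'-\mathbf x\|\le\epsilon$ we have

$$y\,u(\mathbf x')=H\big(yf(\mathbf x'),\,yg(\mathbf x')\big)\ge H\big(m_f(\mathbf x,y),\,m_g(\mathbf x,y)\big).$$

Take the infimum over $\mathbf x'$. $\square$

The second lemma says that, up to scaling, no bounded function has a larger average margin than the best classifiers.

**Lemma 2.** *If $u$ is Borel and $|u|\le M$, then $\int m_u\,d\mathcal D\le M(1-2R^\epsilon_*)$.*

*Proof.* For a constant $\theta$, the margin of $u-\theta$ is $m_u-y\theta$. Thus (1) gives $R^\epsilon_*\le\mathcal D(m_u\le y\theta)$. For each $(\mathbf x,y)$, the $\theta\in[-M,M]$ with $m_u\le y\theta$ form an interval of length $M-m_u$. Integrating over $\theta\in[-M,M]$ and exchanging the integrals yields $2MR^\epsilon_*\le\int(M-m_u)\,d\mathcal D$. $\square$

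## 4 Adversarially Consistent Losses

It remains to show that $\kappa>0$ implies consistency. The idea is to improve a function $f$ by letting a nearly optimal classifier $g$ overrule it. For a suitable level $a$, we raise $f$ to at least $a$ where $g=+1$ and lower it to at most $-a$ where $g=-1$. The resulting decrease in surrogate risk will control the excess classification risk of $f$.

### 4.1 A Comparison for Bounded Functions

Write $\phi=\chi-\psi$, where

$$\chi(\alpha)=\begin{cases}\phi(0)&\alpha\le0\\ \phi(\alpha)+\phi(-\alpha)-\phi(0)&\alpha\ge0,\end{cases}\qquad \psi(\alpha)=\begin{cases}\phi(0)-\phi(\alpha)&\alpha\le0\\ \phi(-\alpha)-\phi(0)&\alpha\ge0.\end{cases}$$

The function $\psi$ is odd and non-decreasing. Fix $N>0$, let $a$ minimize $\phi(\alpha)+\phi(-\alpha)$ over $[0,N]$, and set

$$\kappa_N=2\phi(0)-\phi(a)-\phi(-a)\ge0 .$$

Then $a$ minimizes $\chi$ over $[0,N]$ and $\chi(a)+\kappa_N=\phi(0)$. Hence

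$$\chi(\alpha)\ge\chi(a)+\kappa_N\mathbf 1_{\alpha\le0}\quad\text{for }|\alpha|\le N,\quad\text{with equality if }\alpha\le0.\tag{3}$$

**Proposition 2.** *Every Borel function $f$ with $|f|\le N$ satisfies*

$$\kappa_N\big(R^\epsilon(f)-R^\epsilon_*\big)\le R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}.$$

*Proof.* Let $g$ be any classifier, and abbreviate

$$t=m_f,\qquad s=m_g,\qquad r=s\max(st,a).$$

These functions of $(\mathbf x,y)$ take values in $[-N,N]$, so all the integrals below are finite. By Lemma 1, the overruled function $h=g\max(gf,a)$ has margin at least $r$. Thus $R^\epsilon_{\phi,*}\le R^\epsilon_\phi(h)\le\int\phi(r)\,d\mathcal D$, while $R^\epsilon_\phi(f)=\int\phi(t)\,d\mathcal D$. Subtracting,

$$R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}\ge\int\big(\chi(t)-\chi(r)\big)\,d\mathcal D-\int\big(\psi(t)-\psi(r)\big)\,d\mathcal D.\tag{4}$$

*The first integral.* We claim that, pointwise,

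$$\chi(t)-\chi(r)\ge\kappa_N(\mathbf 1_{t\le0}-\mathbf 1_{s\le0}).$$

If $s=1$ and $t>a$, then $r=t>0$ and both sides vanish. Otherwise, either $s=1$ and $r=a$, or $s=-1$ and $r\le0$. In both of these cases $\chi(r)=\chi(a)+\kappa_N\mathbf 1_{s\le0}$, so the claim is (3) at $\alpha=t$. Integrating and using (1) and (2),

$$\int\big(\chi(t)-\chi(r)\big)\,d\mathcal D\ge\kappa_N\big(R^\epsilon(f)-R^\epsilon(g)\big).\tag{5}$$

*The second integral.* Let $M=2\psi(N)$ and

$$p(\alpha)=M+\psi(\alpha)-\psi(\max(\alpha,a))=M+\min\big(\psi(\alpha)-\psi(a),\,0\big).$$

The last expression shows that on $[-N,N]$ the function $p$ is non-decreasing with values in $[0,M]$. So $u=g\cdot p(gf)$ satisfies $|u|\le M$, and Lemma 1 together with the oddness of $\psi$ gives

$$m_u\ge s\,p(st)=Ms+\psi(t)-\psi(r).$$

By Lemma 2 and (2),

$$\int\big(\psi(t)-\psi(r)\big)\,d\mathcal D\le M(1-2R^\epsilon_*)-M\big(1-2R^\epsilon(g)\big)=2M\big(R^\epsilon(g)-R^\epsilon_*\big).\tag{6}$$

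Substituting (5) and (6) into (4) results in

$$R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}\ge\kappa_N\big(R^\epsilon(f)-R^\epsilon(g)\big)-2M\big(R^\epsilon(g)-R^\epsilon_*\big).$$

The constant $M$ does not depend on $g$. Letting $R^\epsilon(g)$ tend to $R^\epsilon_*$ finishes the proof. $\square$

### 4.2 Adversarial Consistency

Truncation removes the bound on $f$ and gives the theorem of [6].

**Theorem 1.** *Under Assumption 1, adversarial consistency of $\phi$ is equivalent to $C^*_\phi(1/2)<\phi(0)$.*

*Proof.* The stated condition says that $\kappa>0$. If $\kappa=0$, the sequence of Proposition 1 violates Definition 1.

For the converse, let $f$ be any Borel function and let $f^{(N)}=\min(\max(f,-N),N)$ for $N>0$. The sets $\{f^{(N)}>0\}$ and $\{f>0\}$ coincide, so $R^\epsilon(f^{(N)})=R^\epsilon(f)$. For $y=\pm1$ we have $yf^{(N)}\ge\min(yf,N)$, and hence $\phi(yf^{(N)})\le\phi(yf)+\phi(N)$. Therefore $R^\epsilon_\phi(f^{(N)})\le R^\epsilon_\phi(f)+\phi(N)$, and Proposition 2 applied to $f^{(N)}$ gives

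$$\kappa_N\big(R^\epsilon(f)-R^\epsilon_*\big)\le R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}+\phi(N).$$

Let $N\to\infty$. Then $\phi(N)\to0$, and $\kappa_N\to\kappa$ because $\phi(\alpha)+\phi(-\alpha)$ is even. Thus

$$\kappa\big(R^\epsilon(f)-R^\epsilon_*\big)\le R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}.\tag{7}$$

When $\kappa>0$, this inequality shows that $R^\epsilon_\phi(f_n)\to R^\epsilon_{\phi,*}$ forces $R^\epsilon(f_n)\to R^\epsilon_*$. $\square$

## 5 Quantitative Bounds for Adversarially Consistent Losses

Frank and Niles-Weed [6] proved an excess risk bound for the $\rho$-margin loss and left other losses open. Frank [5] obtained a linear bound for every adversarially consistent loss, with constant $1/(\phi(0)-C^*_\phi(1/2))$, and showed that at most a factor of two could be gained. The argument above gains this factor.

**Theorem 2.** *Suppose that Assumption 1 holds and $C^*_\phi(1/2)<\phi(0)$. For every distribution and every Borel function $f$,*

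$$R^\epsilon(f)-R^\epsilon_*\le\frac{1}{2\big(\phi(0)-C^*_\phi(1/2)\big)}\Big(R^\epsilon_\phi(f)-R^\epsilon_{\phi,*}\Big).$$

*For each such $\phi$, the statement is false with any smaller constant.*

*Proof.* The bound is (7). Along the sequence of Proposition 1, the ratio of the excess classification risk to the excess surrogate risk tends to $1/\kappa$. $\square$

The $\rho$-margin loss $\min(1,\max(1-\alpha/\rho,0))$ has $\kappa=1$, which recovers the bound of [6]. For the shifted sigmoid loss $\phi(\alpha)=1/(1+e^{\alpha-\tau})$ of [10], with $\tau>0$, the sum $\phi(\alpha)+\phi(-\alpha)$ exceeds $1$ and tends to $1$ at infinity. Hence $\kappa=\tanh(\tau/2)$, and the optimal constant is $\coth(\tau/2)$.

## 6 Conclusion

The characterization of adversarially consistent losses, together with the sharp linear excess risk bound, follows from monotonicity and thresholding. The proof of (7) uses only two properties of the $\epsilon$-balls: they are non-empty, and suprema of Borel functions over them are measurable. The inequality therefore holds for all perturbation sets with these properties, whether or not a minimax theorem is available. We do not know whether the distribution-dependent results of [4, 5] for convex losses have an equally direct proof.
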